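# Local Limit Bounds and Nonasymptotic Confidence Regions in Linear Recourse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug used metric entropy to bound the error of an empirical solution at every sample size, and contrasted his bound with the limit law and with Sanov's theorem. We prove a single inequality which holds at every sample size $n$ and is sharp in both of these regimes. It gives the law of the empirical solution at the points $x$ of a fixed neighborhood of the true solution $x^*$, with relative error $O(n^{-1/2}+|x-x^*|)$ and an exponentially small remainder. We assume linear first stage costs on a polytope, convex Lipschitz recourse costs, a smooth density of the right hand side and the strong second order condition. Ties are broken by a random linear functional. The limit law need not be normal, and the gradients may take finitely many values. It follows that the limit law is attained in total variation at the optimal rate $n^{-1/2}$. It also follows that, for rates below a fixed level, Sanov's asymptotic formula becomes a bound with a sharp chi-square prefactor.

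## 1 Introduction

We study the two-stage program

$$\min_{x\in X}F(x),\qquad F(x)=\int f(x,\omega)\,P(d\omega),\qquad f(x,\omega)=c_0^Tx+\phi(h-T(\zeta)x,\zeta),\tag{1}$$

where $X\subset\mathbb R^{d_0}$ is a polytope and $\omega=(h,\zeta)$. The main example is the linear recourse problem

$$\phi(h,\zeta)=\min\{q(\zeta)^Ty\mid W(\zeta)y=h,\ y\ge0\}.$$

Let $x^*$ solve (1). Given an i.i.d. sample $s=(s_1,\dots,s_n)$ from $P$, let $X_n$ solve

$$\min_{x\in X}F_n(x),\qquad F_n(x)=\frac1n\sum_{i=1}^nf(x,s_i).\tag{2}$$

Two asymptotic descriptions of $X_n$ are classical. The error $\sqrt n(X_n-x^*)$ converges in law to the solution $Y$ of a quadratic program with a Gaussian linear term [8, 10, 15]. The probability of a fixed deviation decays exponentially [7, 16], and the exponent suggested by Sanov's theorem is

$$\mathcal I(x)=\inf\{\mathrm{KL}(Q\|P): x\text{ solves (1) with }Q\text{ in place of }P\}.\tag{3}$$

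Pflug [11] stressed that neither description is a bound at a given $n$. He obtained such a bound from Talagrand's inequality and the metric entropy of the gradients. Later work has extended these bounds [20] and has removed the entropy for convex problems [9]. The results have the right order, but they reproduce neither the law of $Y$ nor the exponent (3).

This paper closes that gap under Assumptions A1–A3 of section 2. Theorem 1 approximates the law of $X_n$ near $x^*$, face by face, with a small *relative* error. It has three consequences, valid for all $n$ and all Borel sets $A$.

* $|\mathbb P\{\sqrt n(X_n-x^*)\in A\}-\mathbb P\{Y\in A\}|\le Cn^{-1/2}$.
* If $\alpha=\mathbb P\{Y\in A\}$ satisfies $\log^3(e/\alpha)\le n$, the ratio of these two probabilities is $1+O(n^{-1/2}\log^{3/2}(e/\alpha))$.
* If $\mathcal I\ge r$ on $A$ and $0\le r\le c$, then $\mathbb P\{X_n\in A\}\le(1+C\sqrt{r+1/n})\,\mathbb P\{\chi_d^2\ge2nr\}$. Here $d\ge1$ is the dimension of the critical face defined below.

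The constants depend on the first stage and on the bounds in the assumptions. They do not otherwise depend on the size of the second stage or on its number of dual vertices. We do not evaluate them numerically.

The closest earlier results are saddlepoint approximations for unconstrained M-estimators [1, 5, 6, 17], which rely on a density for the estimating function. For fixed $q,W,T$, the gradient of $F_n$ takes finitely many values and its Hessian vanishes almost everywhere, so these results do not apply. Least absolute deviations are treated by saddlepoint methods in [18]. For unconstrained regression quantiles, Portnoy [13] proved a local normal approximation within distance $O(\sqrt{\log n/n})$, under a Cramér-type condition on the design. The Berry–Esseen bounds of [4, 14] concern normal limits, convex sets and absolute errors.

Our proof needs no arithmetic condition on the gradients. It shows that the density of $X_n$ hardly changes when the cost vector moves by $O(1/n)$, because the resulting move of the solution can be undone by shifting the right hand sides. The use of such shifts goes back to Pitman [12]. We may therefore average over the cost vector, and the average can be computed by a change of variables. Random linear perturbations serve as an algorithm in [2]; here they are a device of the proof.

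Section 2 states the main inequality. Section 3 treats the shifts and section 4 the averaging. Confidence regions and examples follow in section 5, and large deviations in section 6. Two auxiliary lemmas are proved in the Appendix.

## 2 The local bound

Only differences $f(x,\omega)-f(x',\omega)$ matter, so no integrability condition is needed.

**Assumption A1.** The maps $\phi$ and $T$ are measurable, $\phi(\cdot,\zeta)$ is finite and convex, and $f(\cdot,\omega)$ is $L$-Lipschitz on $\mathbb R^{d_0}$.

In the linear recourse problem this holds if $T$ is bounded and the dual feasible sets are nonempty and uniformly bounded.

Let $P_0$ be the law of $\zeta$ and put $d\omega=dh\,P_0(d\zeta)$. The shifts $\tau_a(h,\zeta)=(h+T(\zeta)a,\zeta)$ preserve $d\omega$.

**Assumption A2.** $P$ has a density $p$ with respect to $d\omega$. There are measurable functions $\dot p$ and $\bar p\ge p$, with $\int\bar p\,d\omega\le C_0$, such that

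$$|p(\tau_a\omega)-p(\omega)-a^T\dot p(\omega)|\le\bar p(\omega)|a|^2\qquad(|a|\le1).$$

For bounded $T$ and $h$ independent of $\zeta$, this covers nondegenerate normal densities, all compactly supported $C^2$ densities, and their convolutions with arbitrary distributions.

For each $x$, the gradient $g(x,\omega)=\nabla_xf(x,\omega)$ exists $d\omega$-almost everywhere, and

$$g(x+a,\tau_a\omega)=g(x,\omega).\tag{4}$$

**Lemma 1.** We have $|\dot p|\le2\sqrt{p\bar p}$ and $\int\dot p\,d\omega=0$. For bounded measurable $\psi$, the function $x\mapsto\mathbb E\psi(g(x,\omega))$ has gradient $\int\psi(g(x,\omega))\dot p\,d\omega$. This gradient is bounded and Lipschitz, with constants $O(C_0\sup|\psi|)$. In particular, $\nabla^2F$ is bounded and Lipschitz.

**Proof.** The first claim follows from $0\le p-t|\dot p|+t^2\bar p$ for $0\le t\le1$. By (4),

$$\mathbb E\psi(g(x+a,\omega))=\int\psi(g(x,\omega))\,p(\tau_a\omega)\,d\omega .$$

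Thus A2 gives the gradient, with a remainder at most $C_0\sup|\psi|\,|a|^2$ for every $x$. Comparing the expansions about $x$ and $x+a$ at the points $x+a+a'$ with $|a'|=|a|$ gives the Lipschitz bound. The choice $\psi=1$ gives $\int\dot p\,d\omega=0$. □

The *critical face* is $X^*=\{x\in X:\nabla F(x^*)^T(x-x^*)=0\}$.

**Assumption A3.** For some $\lambda>0$, we have $u^T\nabla^2F(x^*)u\ge\lambda|u|^2$ on the linear span of $X^*-x^*$.

This is the strong second order condition. Strict complementarity is not assumed.

Among the solutions of (2), we let $X_n$ minimize $\eta^Tx$, where $\eta$ is uniform on the unit sphere and independent of $s$. This determines $X_n$ almost surely. Some rule is necessary: the medians of a sample of even size fill an interval, from which one could always pick a rational number.

From now on $x^*=0$, the span of $X^*$ is identified with $\mathbb R^d$, and $B_\delta$ is the open ball of radius $\delta$ about $0$. Constants $c,C,\delta_0,n_0$, and those implied by $O(\cdot)$, depend only on $X,x^*,\nabla F(x^*),L,C_0,\lambda$. The constants in Lemma 2 and in the theorems may also depend on a fixed $\delta\le\delta_0$.

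**Lemma 2.** Let $0<\delta\le\delta_0$. There is $\epsilon_0>0$ with the following property. If a convex function $\tilde F$ on $\mathbb R^{d_0}$ satisfies

$$|\tilde F(x)-\tilde F(0)-F(x)+F(0)|\le\epsilon_0\qquad(|x|\le1),\tag{5}$$

then its minimizers over $X$ lie in $X^*\cap B_\delta$, and it is not affine on any line through $0$ in $\mathbb R^d$. The event $\mathcal G$ that $F_n$ satisfies (5) has probability at least $1-Ce^{-cn}$.

**Proof** (compare [16]). Put $v^*=\nabla F(0)$. By considering the finitely many vertices, we see that $F(x)-F(0)\ge v^{*T}x\ge c\operatorname{dist}(x,X^*)$ on $X$. For the same reason there is $r_0>0$ such that $v^Tx$ has all its minimizers in $X^*$ whenever $|v-v^*|\le r_0$.

Near $0$ in $\mathbb R^d$ we have $F(x)-F(0)\ge\lambda|x|^2/4$. Since $F$ is Lipschitz, the two lower bounds give $F(x)-F(0)\ge c\delta^2$ for all $x\in X\cup\mathbb R^d$ with $|x|=\delta$. Let $\epsilon_0$ be a small multiple of $\delta^2$. Then $\tilde F(x)>\tilde F(0)$ at these points. This proves the claim about lines and places the minimizers in $B_\delta$.

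The convex function $\tilde F(x)-\tilde F(0)-v^{*T}x$ is $O(\delta^2)$ on $B_{2\delta}$. Hence the subgradients of $\tilde F$ on $B_\delta$ lie within $O(\delta)\le r_0$ of $v^*$, and the minimizers lie in $X^*$. The last claim follows from Hoeffding's inequality on a finite net. □

If $d=0$, Lemma 2 says that $X_n=x^*$ with probability at least $1-Ce^{-cn}$. We assume $d\ge1$ and restrict $f$ to $\mathbb R^d$, so that gradients are now taken in $\mathbb R^d$ and $\nabla F(0)=0$. Put

$$H=\nabla^2F(0),\qquad\Sigma=\operatorname{Cov}g(0,\omega),$$

$$\Lambda(x,\theta)=\log\mathbb Ee^{\theta^Tg(x,\omega)},\qquad I(x,v)=\sup_\theta\,[\theta^Tv-\Lambda(x,\theta)].$$

For a unit vector $u$, Lemma 1 gives $\lambda\le\int(u^Tg)(u^T\dot p)\,d\omega\le2\sqrt{C_0\,u^T\Sigma u}$, so $\Sigma$ is positive definite. It also gives, for $|x|,|\theta|\le1$,

$$\begin{aligned}\nabla_\theta\Lambda&=Hx+\Sigma\theta+O(|x|^2+|\theta|^2),\\ \nabla_x\Lambda&=H\theta+O(|x|^2+|\theta|^2),\\ \nabla^2_\theta\Lambda&=\Sigma+O(|x|+|\theta|).\end{aligned}\tag{6}$$

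Let $K$ be the cone generated by $X^*$. We take $\delta_0$ so small that $K$ and $X^*$ agree in $B_{\delta_0}$. For a relatively open face $\Phi$ of $K$, let $E$ be its span, let $k=\dim E$, and let $H_E$ be the restriction of the quadratic form $H$ to $E$. Put

$$D=\{v\in E^\perp:v^Tu\ge0\text{ for all }u\in K\}.$$

This cone has nonempty interior in $E^\perp$. A point of $\Phi$ minimizes a differentiable convex function over $K$ exactly if the gradient there lies in $D$.

Let $\mu_n$ be the measure on $K\cap B_\delta$ which has, on each face $\Phi$, the density

$$m_n(x)=\Big(\frac n{2\pi}\Big)^{d/2}\frac{\det H_E}{\sqrt{\det\Sigma}}\int_De^{-nI(x,v)}\,dv\tag{7}$$

with respect to Lebesgue measure on $E$. On a space of dimension zero, Lebesgue measure is the unit mass and determinants equal one.

**Theorem 1.** Let A1–A3 hold, let $d\ge1$ and $0<\delta\le\delta_0$. For every $n\ge1$ and every Borel set $A$,

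$$|\mathbb P\{X_n\in A\}-\mu_n(A)|\le C\int_A\Big(\frac1{\sqrt n}+|x|\Big)\mu_n(dx)+Ce^{-cn}.\tag{8}$$

To prepare the proof, we rewrite (7). Fix a face $\Phi$ and $x\in\Phi\cap B_\delta$, and put

$$\varepsilon=n^{-1/2}+|x|,\qquad N=d+1 .$$

Let $\theta=\theta(x)$ minimize $\Lambda(x,\cdot)$ over the cone $\{\theta:\theta^Tv\ge0\text{ for all }v\in D\}$. By (6), it exists, is unique and satisfies $|\theta|\le C|x|$. Put

$$I(x)=-\Lambda(x,\theta),\qquad dQ=e^{\theta^Tg(x,\omega)+I(x)}\,dP .$$

Let $\bar v$, $\Sigma_Q$ and $I_Q$ be the mean, covariance and Cramér transform of $g(x,\omega)$ under $Q$. Optimality of $\theta$ gives $\bar v\in D$ and $\theta^T\bar v=0$. Moreover $\Sigma_Q=\Sigma+O(|x|)$, and

$$I(x,v)=I(x)+\theta^Tv+I_Q(v),\qquad\text{so that}\qquad I(x)=\min_{v\in D}I(x,v).\tag{9}$$

Write $\gamma_\Gamma$ for the centered normal density with covariance $\Gamma$, and define

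$$\hat m=\det H_E\int_De^{-\theta^Ty}\gamma_{n\Sigma_Q}(y-n\bar v)\,dy,\qquad w(y)=\Big(1+\frac{|y-n\bar v|}{\sqrt n}\Big)^{-N}.$$

Finally let $\partial(y)=(1+\operatorname{dist}(y,E^\perp\setminus D))^{-2}$, with $\partial=0$ if $k=d$.

**Lemma 3.**

(i) $n^{-d/2}\int_De^{-\theta^Ty}w(y)\,dy\le C\hat m$.

(ii) $n^{-d/2}\int_De^{-\theta^Ty}w(y)\partial(y)\,dy\le C\varepsilon\hat m$.

(iii) $m_n(x)=n^ke^{-nI(x)}\,\hat m\,(1+O(\varepsilon))$.

**Proof.** On $D$, the function $\nu(y)=\theta^Ty+|y-n\bar v|/\sqrt n$ is convex, nonnegative and $C\varepsilon$-Lipschitz, and it vanishes at $n\bar v$. Let $V$ be the volume of $\{y\in D:\nu(y)\le1\}$. Then $\hat m\ge cn^{-d/2}V$. By convexity, $\{\nu\le t\}$ has volume at most $t^dV$ for $t\ge1$. Hence $w_1=(1+\nu)^{-N}$ has integral at most $CV$ over $D$. Since $e^{-\theta^Ty}w(y)\le Cw_1(y)$, (i) follows.

For (ii), let $k<d$ and choose $e$ such that the unit ball of $E^\perp$ about $e$ lies in $D$. The points of $D$ at distance less than $t$ from $E^\perp\setminus D$ lie outside $D+te$. Furthermore

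$$\int_{D\setminus(D+te)}w_1=\int_D[w_1(y)-w_1(y+te)]\,dy\le Ct\varepsilon\int_Dw_1 .$$

Summing over $t=2^j$ with weights $4^{-j}$ gives (ii).

For (iii), Hoeffding's lemma gives $I_Q(v)\ge c|v-\bar v|^2$ for all $v$. For $|v-\bar v|\le c$ we have $I_Q(v)=\frac12(v-\bar v)^T\Sigma_Q^{-1}(v-\bar v)+O(|v-\bar v|^3)$. Therefore, for all $y$,

$$(2\pi n)^{-d/2}(\det\Sigma)^{-1/2}e^{-nI_Q(y/n)}=\gamma_{n\Sigma_Q}(y-n\bar v)+O(\varepsilon n^{-d/2}w(y)).$$

Substitute $v=y/n$ in (7), and use (9) and (i). □

## 3 Shifts of the right hand side

Call an integrand on $\mathbb R^d$ *regular* if it has the following properties:

* It is convex and $C^2$ in $x$. Its Hessian is bounded, and the null space of the Hessian does not depend on $x$.
* Its gradient satisfies (4), $|g|\le2L$ and $\mathbb Eg(0,\omega)=0$, and the eigenvalues of $H$ are at least $\lambda/2$.

Lemmas 1 and 3 and the formulas (6) and (9) hold for regular integrands with the same proofs. Until the proof of Theorem 1, the integrand is regular and $n\ge n_0$. No constant will depend on the bound for the Hessian.

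Put $S=nF_n$ and $G=\nabla S$. Suppose that the restriction $\nabla^2_ES$ of the Hessian to $E$ is positive definite, a property which does not depend on $x$. For $z\in\mathbb R^d$, the function $S(x)-z^Tx$ then has at most one minimizer $x(z)$ on $E$. Let $\mathcal A(z)$ be the event that $\nabla_E^2S$ is positive definite, that $x(z)$ exists, and that

$$G(x(z))-z\in D .$$

For $a\in E$, let $\tau_a$ act on all observations at once. By (4), this leaves $\mathcal A(z)$ invariant and turns $x(z)$ into $x(z)+a$.

Let $\rho(s)=\prod_ip(s_i)$, let $ds$ be the $n$-fold product of $d\omega$, and let $V_n$ be the volume of a ball of radius $1/n$ in $E$. For $x\in E$ define

$$\pi(x,z)=\frac1{V_n}\int_{\mathcal A(z)}\mathbf 1\{|x(z)-x|\le1/n\}\,\rho(\tau_{x-x(z)}s)\,ds.\tag{10}$$

**Lemma 4.**

(i) $\mathbb P(\mathcal A(z),\,x(z)\in A)=\int_A\pi(x,z)\,dx$ for Borel sets $A\subset E$.

(ii) For all $z,z'$,

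$$\pi(x,z')\ge\frac1{V_n}\int_{\mathcal A(z)\cap\mathcal A(z')}\mathbf 1\{|x(z)-x|\le1/n\}\,\rho(\tau_{x-x(z')}s)\,ds .$$

**Proof.** (i) The integral of (10) over $A$ is the average, over $a\in E$ with $|a|\le1/n$, of

$$\int_{\mathcal A(z)}\mathbf 1_A(x(z)+a)\,\rho(\tau_as)\,ds .$$

Each of these integrals equals the stated probability, because $\tau_a$ preserves $ds$.

(ii) On the invariant set $\mathcal A(z)\cap\mathcal A(z')$, the vector $a(s)=x(z)-x(z')$ is unchanged by shifts. For fixed $\zeta_1,\dots,\zeta_n$, the orbits of the shifts are parallel affine subspaces in the space of $(h_1,\dots,h_n)$. The map $s\mapsto\tau_{a(s)}s$ translates each orbit within itself, so it preserves $ds$ by Fubini's theorem. Restrict the integral defining $\pi(x,z')$ to $\mathcal A(z)\cap\mathcal A(z')$ and make this substitution. □

For the fixed point $x\in\Phi\cap B_\delta$, put $\hat\pi(z)=n^{-k}e^{nI(x)+\theta^Tz}\pi(x,z)$. The next lemma is the central step.

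**Lemma 5.** For all $z,z'\in\mathbb R^d$,

$$|\hat\pi(z)-\hat\pi(z')|\le C\varepsilon\hat m\,(1+|z|+|z'|)^{N+2}.$$

**Proof.** *Step 1: a reference measure.* Since $p$ may vanish, we work with $\tilde p=p+n^{-2}\bar p$. By A2, the integrand of (10) is zero if some $\tilde p(s_i)$ is zero. Let $\tilde Q$ be the probability measure proportional to $e^{\theta^Tg(x,\omega)}\tilde p\,d\omega$. Writing $G=G(x)$, we have

$$\prod_i\tilde p(s_i)\,ds=(1+O(1/n))\,e^{-nI(x)-\theta^TG}\,\tilde Q^n(ds).\tag{11}$$

All expectations in this proof refer to $\tilde Q$. Under $\tilde Q$, the vector $g(x,\omega)$ has mean $\bar v+O(n^{-2})$. Its covariance is bounded below, because $\tilde Q\ge cP$.

Put $\sigma=\dot p/\tilde p$ and $b=(\bar p/\tilde p)^{1/2}$. Lemma 1 gives

$$|\sigma|\le2b,\qquad b\le n,\qquad\mathbb Eb^2\le C,\qquad|\mathbb E\sigma|\le C|\theta| .$$

Split the indices into two halves $M_1,M_2$, and let

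$$Z_j=\frac1n\Big|\sum_{i\in M_j}\sigma(s_i)\Big|+\frac1n\Big(\sum_{i\in M_j}b(s_i)^2\Big)^{1/2},\qquad Z=Z_1+Z_2 .$$

Then, for each fixed $t>0$,

$$\mathbb EZ_j^2\le C\varepsilon^2,\qquad\mathbb Ee^{tZ_j}\le C_t.\tag{12}$$

The second bound holds because $Z_j\le3\sum_ib(s_i)/n$, and the variables $b(s_i)/n$ are independent, lie in $[0,1]$ and have mean $O(1/n)$.

*Step 2: the effect of a shift.* Let $\ell(a)=\prod_ip(\tau_as_i)/\tilde p(s_i)$. We claim that

$$\ell(a)\le e^Z\quad(|a|\le1/n),\qquad\ell(a)\ge1-5rZ\quad(|a|\le r/n,\ 1\le r\le n).\tag{13}$$

In the first case, A2 bounds the $i$-th factor by $1+a^T\sigma(s_i)$. In the second case, the factor is at least $1+y_i$, where $y_i=a^T\sigma(s_i)-2t_i^2$ and $t_i=rb(s_i)/n$. We may assume $5rZ<1$. Then $\sum t_i^2\le(rZ)^2<1/25$ and $|y_i|\le2.4\,t_i<1/2$. Hence

$$\ell(a)\ge\exp\sum_i(y_i-y_i^2)\ge1-rZ-8\sum_it_i^2\ge1-5rZ .$$

*Step 3: the move of the solution.* Let $\mathcal B=\mathcal A(z)\cap\{|x(z)-x|\le1/n\}$ and

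$$\Delta=\big[\ell(x-x(z))-\mathbf 1_{\mathcal A(z')}\ell(x-x(z'))\big]^+ .$$

By Lemma 4(ii), (11) and (13),

$$\begin{aligned}\hat\pi(z)&\le C\,\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{-\theta^T(G-z)}e^Z\big],\\ \hat\pi(z)-e^{\theta^T(z-z')}\hat\pi(z')&\le C\,\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{-\theta^T(G-z)}\Delta\big].\end{aligned}\tag{14}$$

Let $R_1,R_2$ be the random radii given by Lemma 8 of the Appendix for $M_1,M_2$, and let $c_1,C_1$ be the constants of that lemma. Put $R=\max(R_1,R_2)$. On $\mathcal B$, the vector $y_0=G(x(z))-z$ lies in $D$, and

$$|G-z-y_0|\le2C_1R.\tag{15}$$

Put $r=C_2(R+|z-z'|)$ with $C_2=(2C_1+1)/c_1$. Suppose first that $r\le c_1n$. For $a\in E$ with $|a|=r/n$ we have $y_0^Ta=0$, so Lemma 8 and (15) give

$$S(x+a)-S(x)-z'^Ta\ge(2c_1r-2C_1R-|z-z'|)\,|a|>0 .$$

Thus $x(z')$ exists and lies within $r/n$ of $x$. The vector $G(x(z'))-z'$ belongs to $E^\perp$ and lies within $Cr$ of $y_0$. So $\mathcal A(z')$ occurs unless $\operatorname{dist}(y_0,E^\perp\setminus D)\le Cr$. When it occurs, (13) gives $\Delta\le e^Z-1+5rZ\le6rZe^Z$.

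In the remaining cases we use $\Delta\le e^Z$, noting that $r>c_1n$ implies $1\le Cr\varepsilon$. Altogether, on $\mathcal B$,

$$\Delta\le Cr^2e^Z(1+Z/\varepsilon)\,(\varepsilon+\partial(y_0)).$$

The set $y_0+(D\cap B_1)$ lies in $D$ and has a fixed positive volume. Averaging over it and using (15), we get

$$\mathbf 1_{\mathcal B}e^{-\theta^T(G-z)}\Delta\le C(1+|z-z'|)^2\int_De^{-\theta^Ty}(\varepsilon+\partial(y))\frac U{(1+|G-z-y|)^{2N}}\,dy,\tag{16}$$

where $U=(1+Z/\varepsilon)\,e^Z\,R^{2N+2}e^{C|\theta|R}$. Likewise $\mathbf 1_{\mathcal B}e^{-\theta^T(G-z)}e^Z$ is bounded by the right side of (16) without the factors $(1+|z-z'|)^2$ and $\varepsilon+\partial(y)$.

*Step 4: decoupling.* Young's inequality with exponents $3/2,6,6$ gives $U\le C(U_1+U_2)$, where

$$U_j=(1+Z_j/\varepsilon)^{3/2}+e^{12Z_j}+\big(R_j^{2N+2}e^{C|\theta|R_j}\big)^6 .$$

The variable $U_j$ depends only on the observations in $M_j$. If $\delta_0$ is small, (12) and the exponential tail of $R_j$ give $\mathbb EU_j^{4/3}\le C$.

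Let $G_j=\sum_{i\in M_j}g(x,s_i)$. Condition on the observations in $M_j$ and apply Lemma 7(ii) to the other half. The conditional mean of $(1+|G-z-y|)^{-2N}$ is at most

$$Cn^{-d/2}w(y)(1+|z|)^N\big(1+|G_j-\mathbb EG_j|/\sqrt n\big)^N .$$

The last factor has a bounded fourth moment by Hoeffding's inequality. Hölder's inequality therefore yields

$$\mathbb E\big[U(1+|G-z-y|)^{-2N}\big]\le Cn^{-d/2}w(y)(1+|z|)^N .$$

Now (14), (16) and Lemma 3 give

$$\hat\pi(z)\le C\hat m(1+|z|)^N,\qquad\hat\pi(z)-e^{\theta^T(z-z')}\hat\pi(z')\le C\varepsilon\hat m(1+|z-z'|)^2(1+|z|)^N .$$

If $\varepsilon|z-z'|>1$, the first bound proves the lemma. Otherwise $|e^{\theta^T(z-z')}-1|\le C\varepsilon|z-z'|$, and the lemma follows from both bounds and the same bounds with $z,z'$ exchanged. □

## 4 Averaging over the cost vector

Let $\kappa$ be the kernel of Lemma 7.

**Lemma 6.** For almost every $x\in\Phi\cap B_\delta$,

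$$\int\kappa(z)\hat\pi(z)\,dz=\hat m\,(1+O(\varepsilon)).$$

**Proof.** Let $J(x)=\det\nabla_E^2S(x)$. It is either identically zero or everywhere positive. In the second case, $(x,y)\mapsto z=G(x)-y$ is injective on $E\times E^\perp$ and has absolute Jacobian $J(x)$. It maps $E\times D$ onto the set of $z$ for which $\mathcal A(z)$ occurs, and $x(z)=x$. By Lemma 4(i), for measurable $\psi\ge0$,

$$\iint\psi(x,z)\pi(x,z)\,dx\,dz=\int_E\mathbb E\Big[J(x)\int_D\psi(x,G(x)-y)\,dy\Big]dx .$$

Take $\psi(x,z)=\mathbf 1_A(x)e^{\theta(x)^Tz}\kappa(z)$ with arbitrary Borel $A\subset\Phi\cap B_\delta$. For almost every $x$ we obtain

$$\int\kappa(z)\hat\pi(z)\,dz=n^{-k}\int_De^{-\theta^Ty}\,\mathbb E_Q[J\,\kappa(G-y)]\,dy.\tag{17}$$

With $H_i=\nabla_E^2f(x,s_i)$, write

$$J=\sum_{i_1,\dots,i_k}\mathsf D(H_{i_1},\dots,H_{i_k}),\tag{18}$$

where $\mathsf D$ is the mixed discriminant. It is multilinear, and it is nonnegative on positive semidefinite matrices [3]. A term with distinct indices has $Q$-mean $\det\mathbb E_QH_1$. This equals $\det H_E+O(|x|)$, because $dQ/dP=1+O(|x|)$, $H_1$ is positive semidefinite and $\mathbb EH_1=\nabla_E^2F(x)$.

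Every other term has bounded mean. Indeed, after relabeling it is at most $J_k(x)=\det(H_1+\dots+H_k)$. For $a\in E$ with $|a|\le1$ we have $p\circ\tau_{-a}\le4\bar p$, so (4) gives

$$\mathbb EJ_k(x)\le\int J_k(x+a)\prod_{i\le k}4\bar p(s_i)\,ds_1\cdots ds_k .$$

Average over $a$. The integral of $J_k$ over $E$ is the volume of the image of a gradient map bounded by $2kL$. Hence $\mathbb EJ_k(x)\le C$, and the same holds under $Q$. Since only $O(n^{k-1})$ terms have a repeated index,

$$n^{-k}\mathbb E_QJ=\det H_E+O(\varepsilon).$$

For each term of (18), condition on the at most $k$ observations which it involves, and apply Lemma 7(i) to the others. Uniformly in the conditioning, the mean of $\kappa(G-y)$ is $\gamma_{n\Sigma_Q}(y-n\bar v)+O(n^{-(d+1)/2}w(y))$. As all terms are nonnegative,

$$n^{-k}\mathbb E_Q[J\kappa(G-y)]=\det H_E\,\gamma_{n\Sigma_Q}(y-n\bar v)+O(\varepsilon n^{-d/2}w(y)).$$

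Insert this into (17) and use Lemma 3(i). □

**Proof of Theorem 1.** For $n<n_0$ it suffices to enlarge $C$. Let $n\ge n_0$. The kernel $\kappa$ has moments of all orders. So, for a regular integrand, Lemmas 5 and 6 give

$$\pi(x,z)=n^ke^{-nI(x)}\hat m\,(1+O(\varepsilon))\tag{19}$$

for almost every $x\in\Phi\cap B_\delta$ and all $|z|\le1$.

We return to the given integrand. For small $t>0$ and $x\in\mathbb R^d$, put

$$f_t(x,\omega)=\int f(x+t^2a,\omega)\gamma_{\rm Id}(a)\,da-e_t^Tx,\qquad e_t=\int\nabla F(t^2a)\gamma_{\rm Id}(a)\,da=O(t^2).$$

The second derivative of $f_t$ in a direction $u$ is the convolution of a positive kernel with the nonnegative measure $\partial_u^2f$. It therefore vanishes at one point only if $f$ is affine along every line parallel to $u$, and then it vanishes everywhere. Thus $f_t$ is regular for small $t$. By Lemma 2, the sum $S_t=\sum_if_t(\cdot,s_i)$ has a positive definite Hessian on the event $\mathcal G$.

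On $\mathcal G$, let $X^t$ minimize $S_t(x)+t\eta^Tx$ over $X^*$. Since $|f_t-f|\le Ct^2$ on $X^*$,

$$nF_n(X^t)+t\eta^TX^t\le nF_n(X_n)+t\eta^TX_n+Cnt^2 .$$

Every cluster point of $X^t$ as $t\to0$ thus solves (2) and has $\eta^Tx\le\eta^TX_n$. Hence $X^t\to X_n$ almost surely on $\mathcal G$.

Let $z$ be the projection of $-t\eta$ onto $\mathbb R^d$. On $\mathcal G$, the point $X^t$ equals $x\in\Phi\cap B_\delta$ exactly if $\mathcal A(z)$ occurs for this face and $x(z)=x$. Let $\psi$ be continuous with compact support in $B_\delta$ and $0\le\psi\le1$. By Lemma 4(i) applied to $f_t$,

$$\mathbb E[\psi(X^t);\mathcal G]=\sum_\Phi\mathbb E_\eta\int_\Phi\psi(x)\pi_t(x,z)\,dx+O(e^{-cn}).$$

Insert (19) and let $t\to0$. For each $x$ we have $\nabla f_t(x,\omega)\to g(x,\omega)$ boundedly and $d\omega$-almost everywhere. Hence $H,\theta,\bar v,\Sigma_Q,I(x)$ and $\hat m$ converge to their values for $f$. Dominated convergence and Lemma 3(iii) give

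$$\Big|\mathbb E\psi(X_n)-\int\psi\,d\mu_n\Big|\le C\int\psi\,\varepsilon\,d\mu_n+Ce^{-cn}.$$

Approximation in $L^1$ of the sum of $\mu_n$ and the law of $X_n$ extends this to indicators of Borel subsets of $B_\delta$. Lemma 2 covers the complement of $B_\delta$. □

## 5 An application to confidence regions

Define

$$u(z)=\operatorname*{argmin}_{u\in K}\big[\tfrac12u^THu+z^Tu\big],\qquad v(z)=Hu(z)+z .$$

The classical limit of $\sqrt n(X_n-x^*)$ is $Y=u(\xi)$ with $\xi\sim N(0,\Sigma)$. It is normal if $K=\mathbb R^d$, that is, under strict complementarity. Otherwise it charges faces of several dimensions.

**Theorem 2.** Let A1–A3 hold and $d\ge1$. For all $n$ and all Borel sets $A$, with $\alpha=\mathbb P\{Y\in A\}$,

$$\big|\mathbb P\{\sqrt n(X_n-x^*)\in A\}-\alpha\big|\le\frac C{\sqrt n}.\tag{20}$$

If $\log^3(e/\alpha)\le n$, the right side may be replaced by $C\alpha\log^{3/2}(e/\alpha)/\sqrt n$.

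Thus the region $\{x:\sqrt n(X_n-x)\notin A\}$, calibrated by the limit law, misses $x^*$ with probability $\alpha(1+o(1))$ whenever $\log(e/\alpha)=o(n^{1/3})$. Its shape plays no role.

**Proof.** The maps $u,v$ are positively homogeneous, and $|u(z)|+|v(z)|\le C|z|$. On $\Phi\times D$ their inverse is $(u,v)\mapsto v-Hu$, which has absolute determinant $\det H_E$. Hence $\mu_n$ is the image under $u$ of the measure

$$\Big(\frac n{2\pi}\Big)^{d/2}(\det\Sigma)^{-1/2}e^{-n\Theta(z)}\,dz,\tag{21}$$

where $\Theta(z)=I(u(z),v(z))$ if $|u(z)|<\delta$, and $\Theta(z)=\infty$ otherwise. For $|u|<\delta$ we have $v-\nabla F(u)=z+O(\delta|z|)$. If $\delta$ is small, Hoeffding's lemma therefore gives $\Theta(z)\ge c|z|^2$.

For small $|z|$, (6) shows that the supremum defining $I(u(z),v(z))$ is attained at $\vartheta=\Sigma^{-1}z+O(|z|^2)$. By the envelope theorem,

$$\frac d{dt}\Theta(tz)\Big|_{t=1}=\vartheta^Tv-u^T\nabla_x\Lambda(u,\vartheta)=z^T\Sigma^{-1}z+O(|z|^3).\tag{22}$$

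Integration gives $\Theta(z)=\frac12z^T\Sigma^{-1}z+O(|z|^3)$. Let $\varphi_n$ be the density of (21) after rescaling by $\sqrt n$. We conclude that

$$\Big|\log\frac{\varphi_n(z)}{\gamma_\Sigma(z)}\Big|\le\frac{C|z|^3}{\sqrt n}\quad(|z|\le c\sqrt n),\qquad|\varphi_n(z)-\gamma_\Sigma(z)|\le\frac{Ce^{-c|z|^2}}{\sqrt n}\quad(\text{all }z).$$

By Theorem 1, the left side of (20) is at most

$$\int_{u^{-1}(A)}\Big[|\varphi_n-\gamma_\Sigma|+\frac{C(1+|z|)}{\sqrt n}\varphi_n\Big]dz+Ce^{-cn}.$$

This proves (20). For the second claim we may assume that $n$ is large. Let $R$ be a sufficiently large constant multiple of $\log^{1/2}(e/\alpha)$. The part $|z|\le R$ of the integral is at most $C\alpha R^3/\sqrt n$. The rest of the integral and the exponential term are at most $C\alpha/\sqrt n$. □

**Example 1 (the error orders are sharp).** Let $f(x,h)=\frac23x+(h-x)^+$, where $h$ has the logistic distribution function $\Psi$. Let $X$ be an interval with $x^*=\Psi^{-1}(1/3)$ in its interior, and let $n=3l+1$. Inside $X$, the solution is the order statistic of rank $l+1$. Its density is proportional to $\Psi^{l+1}(1-\Psi)^{2l+1}$, whereas $m_n$ is proportional to $\Psi^{n/3}(1-\Psi)^{2n/3}$.

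The ratio has logarithmic derivative $1/3$ at $x^*$. So the term $|x-x^*|$ in (8) cannot be replaced by one of smaller order. Moreover, the Edgeworth expansion of the binomial law gives

$$\mathbb P\{X_n\le x^*\}=\frac12-\frac{1+o(1)}{3\sqrt{\pi n}},$$

so the rate in (20) is optimal.

**Example 2 (the first stage costs cannot be quadratic).** Let $f(x,h)=x^2/2+|h-x|$ on $[-1,1]$, with $h$ standard normal. Then $X_n=1-2j/n$ whenever exactly $j$ observations lie below this point. Summing the binomial local limit theorem over $j$ gives

$$\liminf_n\mathbb P\{nX_n\in\mathbb Z\}\ge\frac1{1+2p(0)} .$$

The limit law is normal, so there is no convergence in total variation.

## 6 Sanov's theorem as a bound

**Theorem 3.** Let A1–A3 hold and $d\ge1$, and let $\mathcal I$ be the rate function (3). For all $n\ge1$ and $0\le r\le c$,

$$\mathbb P\{\mathcal I(X_n)\ge r\}\le\Big(1+C\sqrt{r+1/n}\Big)\,\mathbb P\{\chi_d^2\ge2nr\}.\tag{23}$$

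If $K=\mathbb R^d$, the reverse inequality holds with $-C$ in place of $C$.

In particular, if $\mathcal I\ge r$ on $A$ and $0\le r\le c$, then

$$\mathbb P\{X_n\in A\}\le C(1+nr)^{d/2-1}e^{-nr}.$$

Like the bound of Talagrand used in [11], this depends on $n$ only through the scaled deviation, here $nr$. Its exponent is Sanov's, and under strict complementarity its polynomial factor is also exact.

**Proof.** We first show that, for small $r$,

$$\{\mathcal I<r\}=\{x\in K\cap B_\delta:I(x)<r\}.\tag{24}$$

If $\mathrm{KL}(Q'\|P)<r$, Pinsker's inequality shows that the objective under $Q'$ satisfies (5). Each of its solutions $x$ therefore lies in $K\cap B_\delta$. Since $Q'\ll P$, optimality means $\mathbb E_{Q'}g(x,\omega)\in D$. The variational formula for relative entropy then gives

$$\mathrm{KL}(Q'\|P)\ge\theta^T\mathbb E_{Q'}g(x,\omega)-\Lambda(x,\theta)\ge I(x).$$

Conversely, let $I(x)<r$. The measure $Q$ of section 2 has $\mathrm{KL}(Q\|P)=I(x)$, and $x$ is optimal over $X^*$ under $Q$ because $\bar v\in D$. By Lemma 2 it is then optimal over $X$. This proves (24).

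By (9), $I(u(z))\le\Theta(z)$ for $|u(z)|<\delta$, with equality if $K=\mathbb R^d$. By Theorem 1, it remains to integrate $1+O(n^{-1/2}+|z|)$ over $\{\Theta\ge r\}$ with respect to (21). The complement of a small fixed neighborhood of $0$ contributes $O(e^{-cn})$.

Inside the neighborhood write $z=t\Sigma^{1/2}e$ with $|e|=1$, and put $\bar t=\sqrt{2\Theta(z)}$. By (22), $\bar t=t+O(t^2)$ and $d\bar t/dt=1+O(t)$. Hence $t^{d-1}dt=(1+O(\bar t))\,\bar t^{\,d-1}d\bar t$, and the integral equals

$$\mathbb E\Big[1+O\Big(\frac{1+\chi_d}{\sqrt n}\Big);\ \chi_d^2\ge2nr\Big]+O(e^{-cn}).$$

We have $\mathbb E[\chi_d\mid\chi_d^2\ge2nr]\le C\sqrt{1+nr}$. For $r$ below a small constant, the exponential terms are at most $Cn^{-1/2}\mathbb P\{\chi_d^2\ge2nr\}$. Both claims follow. □

## 7 Appendix

The first lemma is a standard smoothed local limit estimate. The use of kernels with compactly supported Fourier transform follows Stone [19].

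**Lemma 7.** Let $g_1,g_2,\dots$ be i.i.d. in $\mathbb R^d$ with $|g_i|\le2L$, mean $\bar v$ and covariance $\Gamma\succeq c\,\mathrm{Id}$, and let $G_l=g_1+\dots+g_l$. There is a Schwartz probability density $\kappa$, depending only on $d,L,c$, such that for all $l\ge1$ and all $y$:

(i) $|\mathbb E\kappa(G_l-y)-\gamma_{l\Gamma}(y-l\bar v)|\le Cl^{-(d+1)/2}(1+|y-l\bar v|/\sqrt l)^{-N}$;

(ii) $\mathbb E(1+|G_l-y|)^{-2N}\le Cl^{-d/2}(1+|y-l\bar v|/\sqrt l)^{-N}$.

**Proof.** Let $\chi$ be the characteristic function of $g_1-\bar v$. On a fixed small ball $|t|\le t_0\le1$ we have $\log\chi(t)=-\frac12t^T\Gamma t+r(t)$. Here $|r(t)|\le\frac14t^T\Gamma t$, and the derivatives of $r$ of order $j\le N$ are $O(|t|^{\max(3-j,0)})$.

Take an even nonnegative smooth bump supported in $|t|\le t_0/2$, and let $\kappa$ be the normalized square of its inverse Fourier transform. Then $\kappa>0$ on the closed unit ball, and $\hat\kappa$ vanishes for $|t|\ge t_0$. The function

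$$\hat\kappa(t/\sqrt l)\,\chi(t/\sqrt l)^l-e^{-t^T\Gamma t/2}$$

and its derivatives up to order $N$ are bounded by $Cl^{-1/2}e^{-c'|t|^2}$. For $|t|\le t_0\sqrt l$ this follows from the estimates for $r$; elsewhere only the Gaussian term remains. Fourier inversion and integration by parts give (i).

By (i), the probability that $|G_l-y|\le1$ is bounded by the right side of (ii). Cover $\mathbb R^d$ by unit balls centered at the points $y+j$, with $j$ in a lattice. Then (ii) follows from $\sum_j(1+|j|)^{-2N}(1+|j|)^N<\infty$. □

**Lemma 8.** In the setting of Lemma 5, let $M$ be a set of at least $n/3$ indices, and put

$$\beta=\sum_{i\in M}\beta_i,\qquad\beta_i(a)=f(x+a,s_i)-f(x,s_i)-a^Tg(x,s_i).$$

There are constants $0<c_1\le1\le C_1$ and a random variable $R\ge1$ with the following properties. The variable $R$ depends only on $(s_i)_{i\in M}$, and $\tilde Q^n\{R>t\}\le Ce^{-ct}$. For all $r\ge R$:

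(i) $|\nabla\beta(a)|\le C_1r$ if $|a|\le r/n$;

(ii) $\beta(a)\ge c_1r|a|$ if $|a|=r/n\le c_1$.

**Proof.** Each $\beta_i$ is convex and nonnegative. Its $P$-mean is at most $C|a|^2$ for all $a$, and at least $c|a|^2$ for $|a|\le c$. Fix $r\ge1$ and put $t=r/n$. The ball of radius $2t$ lies in the convex hull of the points $\pm2t\sqrt d\,e_j$, where $e_1,\dots,e_d$ are the coordinate vectors. Hence

$$o_i:=\sup_{|a|\le t}|\nabla\beta_i(a)|\le\frac1t\sum_{j,\pm}\beta_i(\pm2t\sqrt d\,e_j).$$

Also $o_i\le4L$. Therefore $\mathbb E_{\tilde Q}o_i\le Ct+Cn^{-2}\le C't$, and $\mathbb E_{\tilde Q}\exp\sum_io_i\le e^{Cr}$. So $\sum_io_i\le C''r$, except with probability $e^{-r}$.

Let now $|a|=t\le c$. The variables $\beta_i(a)/t$ lie in $[0,4L]$, and their $\tilde Q$-means are at least $ct$ because $\tilde Q\ge cP$. By Chernoff's bound, $\beta(a)\ge2c'rt$, except with probability $e^{-cr}$. Apply this on a net of mesh $c't/C''$ of the sphere $|a|=t$; the net has bounded cardinality. Together with the gradient bound, this gives $\beta\ge c'rt$ on the whole sphere, except with probability $Ce^{-cr}$.

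Let $R$ be the least power of two from which on these estimates hold for all powers of two $r$, the second one as long as $r/n\le c$. A union bound gives the tail estimate. For arbitrary $r\ge R$, (i) follows from the next power of two. Part (ii) follows from the preceding one, because $\beta(a)/|a|$ is nondecreasing along rays. □
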